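# A Universal Law for the Diffusion Coefficient in Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model can be sampled with any diffusion coefficient $h$, and when the score is inexact the output depends on this choice. The dependence has been understood in limiting regimes, in Gaussian examples, and through upper bounds. We determine it for every $h>0$ and every data distribution with a finite mean. To first order in the score error, the relative error of the generated law is a power series $\sum_k c_kz^k$ in $z=(1-h^2)/(1+h^2)$. The only constraint on the coefficients is that $\sum_k\|c_k\|^2$ is at most the excess score-matching loss. The possible error curves are therefore the same for Gaussian, multimodal and manifold data. For bounded score errors of any size, the generated law itself is holomorphic in the disc $|z|<1$. Consequently a few sampler runs determine all the others, and the minimax cost of finding the best $h$ is given by a classical problem of Zolotarev. Finally, if the model class can learn reweightings of the data by a statistic, training makes the bias of that statistic nearly quadratic in the score error. This guarantee holds for the reverse-time SDE and for no other $h$.

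## 1. Introduction

Diffusion models generate data by reversing a noising process with a learned score function [2]. The reversal is not unique. For each $h\ge0$ there is a generative process with diffusion coefficient $h$, and all of them return the data distribution when the score is exact. With the forward coefficient normalized to one, $h=0$ is the probability flow ODE and $h=1$ is the reverse-time SDE. For a learned score the choice matters, and in practice it is made by search [3].

Cao, Chen, Luo and Zhou [1] asked which $h$ is best. They expanded the KL divergence caused by a score error of size $\epsilon$ as $L(h)\epsilon^2$ to leading order. For strongly log-concave data they compared $h=0$ with $h\to\infty$. Large diffusion suppresses errors made early in generation and magnifies errors made at the end. Their analysis leaves open the range of $h$ in which stochastic samplers operate, and they list general data and a way to learn the best coefficient as open problems. **What does the whole curve $h\mapsto L(h)$ look like, how can its minimum be found, and does training favor one value of $h$?**

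### Related works

Girsanov's theorem bounds the KL error by $\frac18(h+h^{-1})^2$ times the excess score-matching loss [4, 5, 6]. Minimizing such path-space bounds selects the reverse-time SDE [7]. These bounds treat each $h$ separately. Path measures with different $h$ are mutually singular, so they cannot be compared by a change of measure.

Schaeffer, Rosa and Valle [8] give bounds at finite $h$ under log-Sobolev inequalities. They, and Behjoo and Zhang [9], also study the choice of $h$ by optimal control, with explicit results for Gaussian data. Exact Gaussian error formulas appear in [10], and the trade-off with the number of steps is studied in [11]. Refinements of the Girsanov bound at $h=1$ are given in [12, 13].

The closest technique is that of Giapitzakis, Moitra, Risteski and Rohatgi [14]. They bound the error of a test statistic by a first-order term with a quadratic remainder, and they use the variance identity for the reverse-time SDE. Proposition 3.2 below is a version of their estimate and of the expansion in [1]. Their variance identity corresponds to the case $h=h'=1$ of (3.2). To our knowledge, the structure across different values of $h$ is new.

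The Hardy-space tools are classical [15, 16, 17]. Section 3.6 uses the orthogonality of a least-squares residual, as in the Aubin–Nitsche argument and in debiased estimation [18]. Related accuracy results for parametric models and mixture weights are in [19, 20].

### Our approach

Every generative process is the probability flow plus $h^2$ times a Langevin dynamics. Propagate two test functions through two samplers, with coefficients $h$ and $h'$. The flow preserves their correlation, and the Langevin parts dissipate it at a rate proportional to $h^2+h'^2$. All correlation is eventually lost, so the total dissipation is known without knowing the data. This determines the inner product between the sensitivities of any two samplers. It equals the reproducing kernel of the Hardy space of the disc.

### Main contributions

- We characterize all first-order error curves, with no assumption of convexity, smoothness or mixing on the data (Theorem 3.3).
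- For bounded errors that need not be small, we prove that the generated law is holomorphic in $z$, with a bound independent of the data and the dimension (Theorem 3.5).
- We give the optimal formula for predicting one sampler from others. We determine the minimax regret of tuning $h$ with $n$ runs, up to one run and a factor independent of $n$ (Theorems 3.6 and 3.7).
- We show that training improves the order of the bias at $h=1$ (Theorem 3.8), and that it need not do so at any other $h\ge0$ (Example 3).

### Notation convention

All processes are indexed by the noise level $t$, so generation runs from large $t$ down to $0$. Stochastic integrals are Itô integrals in that direction. We write $\mu(f)=\int f\,d\mu$, and $\|\mu\|_1$ for the total mass of $|\mu|$. The space of mean-zero functions in $L^2(p_0)$ is $\mathcal H$. Throughout,
$$
z=z(h)=\frac{1-h^2}{1+h^2},\qquad \kappa_h=\frac1{1-z^2}=\frac{(h+h^{-1})^2}{4}.
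$$
The reverse-time SDE is $z=0$, the ODE is $z=1$, and infinite diffusion is $z=-1$.

## 2. Background

### Score-based generative models

The forward process is
$$
dX_t=-\tfrac12X_t\,dt+dW_t,\qquad X_0\sim p_0 .
$$
A general forward coefficient amounts to a change of time [1, Appx. B.2], after which our $h$ is the ratio of the generative coefficient to the forward one. For $t>0$, $X_t$ has a smooth positive density $p_t$, with score $s_t=\nabla\log p_t$. Writing $r=T-t$, the generative process started at level $T$ is
$$
dY=\Big(\tfrac12Y+\tfrac{1+h^2}{2}s_t(Y)\Big)dr+h\,dW_r,\qquad Y_T\sim p_T. \tag{2.1}
$$
For every $h$ it satisfies $Y_t\sim p_t$. For $h=1$ it is the time reversal of $X$.

### Training of score functions

Let $\hat s$ be the learned score and $E=\hat s-s$ its error. The excess denoising score-matching loss, with the likelihood weight of [4], is
$$
\|E\|^2=\int_0^\infty\!\!\int_{\mathbb R^d}|E_t(x)|^2p_t(x)\,dx\,dt. \tag{2.2}
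$$
We denote by $\mathcal K$ the Hilbert space of time-dependent vector fields with this norm.

### Source of errors

Like [1], we isolate the score error and leave aside time discretization and initialization. Let $\tilde q_h$ be the output law of (2.1) with $\hat s$ in place of $s$, in the limit $T\to\infty$. This limit exists in total variation and is the same for Gaussian initialization. Appendix A gives the details, including the treatment of runs that break down. The setting of [1], which starts from $p_T$ at a finite $T$, is the special case $E_t=0$ for $t>T$.

## 3. Exact analysis of terminal errors

### 3.1. Set-up and assumptions

**Assumption 3.1.** The law $p_0$ on $\mathbb R^d$ has a finite first moment and is not a point mass. The coefficient $h\in(0,\infty)$ is constant in time, and $E\in\mathcal K$.

The data need not have a density.

### 3.2. Expansion with respect to the score error

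For a bounded measurable $f$ and the exact process (2.1), put
$$
f^h_t(x)=\mathbb E[f(Y_0)\mid Y_t=x],\qquad G_hf=\tfrac{1+h^2}{2}\nabla f^h .
$$

**Proposition 3.2.** *The map $G_h$ extends to a bounded operator $\mathcal H\to\mathcal K$. With $v_h=G_h^*E$,*
$$
\|\tilde q_h-(1+v_h)p_0\|_1\le\kappa_h\|E\|^2. \tag{3.1}
$$
*If the score error is $\epsilon E$, then as $\epsilon\to0$,*
$$
\mathrm{KL}(p_0\|\tilde q_h)=L(h)\epsilon^2+o(\epsilon^2),\qquad L(h)=\tfrac12\|v_h\|^2 .
$$

The proof is in Appendix A. The measure $v_hp_0$ is the first-order perturbation of [1, Prop. 3.2], and $L$ is the function studied there.

### 3.3. The role of $h$: a universal law

**Theorem 3.3.** *Under Assumption 3.1, the following hold.*

*(i) For $h,h'>0$, $z'=z(h')$ and $f,f'\in\mathcal H$,*
$$
\langle G_hf,G_{h'}f'\rangle=\frac{\langle f,f'\rangle}{1-zz'} . \tag{3.2}
$$

*(ii) There are isometries $U_0,U_1,\ldots:\mathcal H\to\mathcal K$ with mutually orthogonal ranges, depending only on $p_0$, such that $G_h=\sum_kz^kU_k$. Hence*
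$$
v_h=\sum_{k\ge0}c_k\Big(\frac{1-h^2}{1+h^2}\Big)^k,\qquad c_k=U_k^*E,\qquad \sum_{k\ge0}\|c_k\|^2\le\|E\|^2 . \tag{3.3}
$$

*(iii) Conversely, every square-summable sequence $(c_k)$ in $\mathcal H$ arises from an error with $\|E\|^2=\sum_k\|c_k\|^2$.*

See Appendix B for the proof. Let $H^2(\mathcal H)$ be the Hardy space of power series with square-summable coefficients in $\mathcal H$. The theorem says that the first-order errors compatible with excess loss at most $\epsilon^2$ form exactly the ball of radius $\epsilon$ in $H^2(\mathcal H)$. The geometry of the data affects only which score error produces which series. Part (iii) uses an infinite horizon. Truncating $E$ at level $T$ changes the sequence by at most $\|E\,1_{t>T}\|$ in norm.

The constant term $c_0$ is the error of the reverse-time SDE. The field $U_0f$ is the first-order change of the score when the data are reweighted by $f$ (Appendix E). So $c_0$ records the part of $E$ that is consistent with another data distribution, and all samplers respond to that part alike. The other coefficients come from inconsistency between noise levels.

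For smooth compactly supported $E$, the first-order error of the ODE is the Abel sum of $\sum_kc_k$, tested against bounded continuous functions (Appendix B). The large-diffusion limit, when it exists, is the Abel sum of $\sum_k(-1)^kc_k$. The two regimes of [1] are thus two boundary values of one holomorphic function.

**Corollary 3.4.**

*(a) The set of curves $L$ produced by errors with $\|E\|\le1$ is the same for all $p_0$ with infinite support, in all dimensions. It is invariant under $h\mapsto1/h$.*

*(b) Every continuous nonnegative function on a compact interval in $(0,\infty)$ is a uniform limit of curves $L$ of smooth compactly supported errors.*

*(c) The zero sets of curves $L\not\equiv0$ are exactly the at most countable sets $\{h_j\}$ with $\sum_j\min(h_j^2,h_j^{-2})<\infty$.*

*(d) Let $\Gamma=\frac12\|E\|^2-L(1)\ge0$. Then*
$$
\big|\sqrt{L(h)}-\sqrt{L(1)}\big|\le\tfrac12|h-h^{-1}|\sqrt\Gamma . \tag{3.4}
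$$
*For each $h$, every nonnegative triple $(L(1),L(h),\Gamma)$ satisfying (3.4) occurs.*

By (b), $L$ need not be monotone or unimodal for any data. In (d), $\Gamma$ is the leading-order gap between the log-likelihood of the reverse-time SDE and its variational lower bound. This gap determines exactly how much can be gained or lost by moving from $1$ to $h$.

### 3.4. Score errors that are not small

For bounded errors, holomorphy holds without any expansion.

**Theorem 3.5.** *Suppose that $S^2=\int_0^\infty\|E_t\|_\infty^2\,dt<\infty$. There is a holomorphic map $\rho$ from the unit disc to $L^2(p_0;\mathbb C)$ such that $\tilde q_h=\rho(z(h))\,p_0$ for all $h>0$, and*
$$
\|\rho(z)\|^2\le\exp\Big(\frac{S^2}{1-|z|^2}\Big),\qquad |z|<1 .
$$

The proof is in Appendix C. In particular, the output laws on any interval of $h$ determine the output laws for all $h>0$.

### 3.5. Finding the optimal coefficient

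Suppose that the sampler has been run at distinct values $h_1,\dots,h_n$, and put $z_j=z(h_j)$. Define
$$
\lambda_j(z)=\prod_{i\ne j}\frac{z-z_i}{z_j-z_i}\prod_{i=1}^n\frac{1-z_iz_j}{1-z_iz},\qquad
\mathcal B(z)=\prod_{j=1}^n\frac{z-z_j}{1-z_jz}=\prod_{j=1}^n\frac{h_j^2-h^2}{h_j^2+h^2}.
$$
These depend on neither the data nor the network.

**Theorem 3.6.** *(a) For every $h>0$,*
$$
\Big\|v_h-\sum_j\lambda_j(z)v_{h_j}\Big\|\le\sqrt{\kappa_h}\,|\mathcal B(z)|\,\|E\| .
$$
*For every $p_0$, no function of $v_{h_1},\dots,v_{h_n}$ predicts $v_h$ with a smaller worst-case error over $\|E\|\le1$.*

*(b) If $h_1=1$, then*
$$
\Big\|\tilde q_h-\sum_j\lambda_j(z)\tilde q_{h_j}\Big\|_1\le\sqrt{\kappa_h}\,|\mathcal B(z)|\,\|E\|+\Big(\kappa_h+\sum_j|\lambda_j(z)|\kappa_{h_j}\Big)\|E\|^2 .
$$

*(c) Let $h,h_1,\dots,h_n$ lie in a compact interval $I\subset(0,\infty)$. There are explicit weights $\lambda_j'$, independent of $p_0$ and $E$, and constants $c,C>0$ depending only on $I$, such that*
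$$
\Big\|\tilde q_h-\sum_j\lambda'_j\tilde q_{h_j}\Big\|_1\le Ce^{CS^2-cn}.
$$

By (c), $O(1+S^2+\log(1/\delta))$ runs reproduce every sampler in $I$ to accuracy $\delta$. Under a mean-square bound alone, a quadratic term as in (b) is unavoidable (Example 2).

Now consider tuning over $I=[h_-,h_+]$, with $0<h_-<h_+$. We idealize a run at $h$ as revealing $v_h$ exactly. A deterministic procedure knows $p_0$, makes $n$ adaptive runs, and returns $\hat h\in I$. Define
$$
\mathrm{Reg}_n=\inf_{\text{procedures}}\ \sup_{\|E\|\le1}\Big(L(\hat h)-\min_IL\Big),\qquad
\beta_n=\min_{h_1,\dots,h_n>0}\ \max_{h\in I}\ \prod_{j=1}^n\Big|\frac{h^2-h_j^2}{h^2+h_j^2}\Big| .
$$
Determining $\beta_n$ is Zolotarev's problem, whose solution is explicit in elliptic functions.

**Theorem 3.7.** *For every $p_0$, with $\kappa=\max_{h\in I}\kappa_h$,*
$$
\tfrac18\beta_{n+1}\le\mathrm{Reg}_n\le2\kappa\beta_n,
$$
*and*
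$$
\exp\Big(-\frac{\pi^2n}{4\log(h_+/h_-)}\Big)\le\beta_n\le2\exp\Big(-\frac{\pi^2n}{4\log(2h_+/h_-)}\Big). \tag{3.5}
$$
*The upper bound is achieved by running the sampler at Zolotarev's nodes and minimizing $\|\sum_j\lambda_j(z)v_{h_j}\|$ over $I$.*

Both theorems are proved in Appendix D. Although $L$ can have many local minima, its global minimum is found at an exponential rate from runs chosen in advance. For $h^2\in[1/4,4]$, five runs give $\beta_5<0.006$.

### 3.6. An application: the effect of training

An arbitrary score error can favor any $h$. The error of a trained score is not arbitrary, because it is nearly orthogonal to directions in which the model could have moved. We show that this suppresses $c_0$.

Fix a statistic $f$ with $|f|\le1$ and $p_0(f)=0$. For $|\eta|\le\frac12$, let $\mathcal R_\eta$ be the excess loss (2.2) for the reweighted data $(1+\eta f)p_0$. If $f$ is a centered class indicator, reweighting changes the frequency of that class. The learned score is $b+\hat g$, where $b$ is a fixed field and $\hat g$ comes from one of two schemes.

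**(A) Convex penalty.** The field $g$ ranges over a vector space. The penalty $\Omega\ge0$ is convex and even, with $\Omega(2g)\le4\Omega(g)$. For each $\eta$, some $g$ satisfies $\mathcal R_\eta(b+g)+\Omega(g)\le\epsilon^2$. The field $\hat g$ minimizes $\mathcal R_0(b+g)+\Omega(g)$.

**(B) Size penalty.** The classes $\mathcal F_k$, $k\ge1$, are closed under scalar multiplication and satisfy $\mathcal F_k+\mathcal F_l\subset\mathcal F_{k+l}$. There are $C_0,\alpha>0$ such that, for each $\eta$ and $k$, some $g\in\mathcal F_k$ satisfies $\mathcal R_\eta(b+g)\le C_0k^{-\alpha}$. For an integer $m\ge1$, the pair $(\hat g,\hat k)$ minimizes $\mathcal R_0(b+g)+C_0m^{-1-\alpha}k$ over $k$ and $g\in\mathcal F_k$. We put $\epsilon^2=2C_0m^{-\alpha}$.

Scheme (A) covers linear models, kernel ridge regression and two-layer networks of unbounded width with a path-norm penalty. In (B), $\mathcal F_k$ can be the networks of a fixed depth with at most $k$ hidden units. In both schemes, training uses only $p_0$. The hypothesis is that the model could also have learned the reweighted data.

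**Theorem 3.8.** *Let $0<\epsilon\le\frac12$. Put $\nu=2$ in case (A) and $\nu=\frac{2+\alpha}{1+\alpha}$ in case (B). Then $\|E\|\le\epsilon$, and for every $h>0$,*
$$
|\tilde q_h(f)-p_0(f)|\le\tfrac12|h-h^{-1}|\,\epsilon+C\epsilon^{\nu}\log(1/\epsilon)+\kappa_h\epsilon^2 .
$$
*The constant $C$ is absolute in case (A) and depends only on $C_0,\alpha$ in case (B).*

See Appendix E for the proof. Girsanov's theorem and Pinsker's inequality give the bound $\frac12(h+h^{-1})\epsilon$. Training replaces the sum by a difference, and the first-order term disappears at $h=1$. Example 3 shows that in case (A) it can persist at every other value.

## 4. Examples

### Example 1: Gaussian data

Let $p_0=\mathcal N(0,\sigma_0^2)$ and $f(x)=x/\sigma_0$. Write $\sigma_t^2$ for the variance of $p_t$, and $\tau=\int_0^t\sigma_r^{-2}dr$. Solving (2.1) gives $f_t^h(x)=e^{-h^2\tau/2}x/\sigma_t$. The generating function of the Laguerre polynomials $P_k$ then gives
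$$
U_kf=(-1)^k\sigma_t^{-1}e^{-\tau/2}P_k(\tau).
$$
An error that does not depend on $x$ translates the output by $\sigma_0\langle E,G_hf\rangle$, so the KL error equals $L(h)$ exactly.

For $E=U_1f$ we get $L(h)=z^2/2$. This equals $\frac12$ in both limits and vanishes at $h=1$. The limit at infinity is approached at rate $h^{-2}$, also when $E$ is truncated to a finite horizon. So the exponential rate stated in the discussion of [1, Prop. 3.6] does not hold in general. The inequalities displayed there contain multiplicative slack and are not contradicted.

### Example 2: a spurious mode

Let $p_0=\mathcal N(0,1)$ and $0<\theta\le\frac12$. Take $\hat s$ to be the score of the noised mixture $(1-\theta)\mathcal N(0,1)+\theta\mathcal N(R,1)$, plus $\Lambda1_{\{t\le1,\,x>R/4\}}$. By de Bruijn's identity, the first part of the error has squared norm twice the KL divergence from $p_0$ to the mixture, which is at most $-2\log(1-\theta)<3\theta$. The norm of the second part vanishes as $R\to\infty$. Thus $\|E\|^2\le3\theta$ for large $R$.

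At $t=1$ every sampler has the law of the noised mixture. As $R\to\infty$ the components then evolve separately. By Example 1, the far one ends centered at $R+\Lambda m(h)$, where $m(h)=\frac{1+h^2}{2}\int_0^1e^{-h^2t/2}dt$.

Suppose that $m(h)\ne m(h_j)$ for all $j$, and let $R\to\infty$ and then $\Lambda\to\infty$. The interval of radius $\sqrt\Lambda$ about $R+\Lambda m(h)$ has $\tilde q_h$-mass tending to $\theta$ and $\tilde q_{h_j}$-mass tending to $0$. Hence every fixed linear combination of the $\tilde q_{h_j}$ has error at least $\|E\|^2/3-o(1)$.

### Example 3: a trained score that singles out $h=1$

Let $p_0$ have the standard normal density $\gamma$, and let $f(x)=\sin x$. With $\varrho=e^{-h^2t/2}$,
$$
f_t^h(x)=e^{-(1-\varrho^2)/2}\sin(\varrho x).
$$
Put $y_t=\pi e^{t/2}$. In scheme (A), take $\Omega=0$ and let $g$ range over the fields in $\mathcal K$ that have period $2y_t$ at each time $t$. Choose a smooth nonzero $\psi\ge0$, compactly supported in $(0,1)\times(0,\pi)$, and set
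$$
E^*_t(x)=\frac{\psi_t(x+y_t)-\psi_t(x-y_t)}{\gamma(x)},\qquad b=s+\frac\epsilon2E^*,
$$
with $\psi$ scaled so that $\|E^*\|=1$.

The reweighted scores differ from $s$ by $\partial_x\log(1+\eta f_t^1)$, which has period $2y_t$. So the hypothesis of (A) holds. The field $E^*$ is orthogonal to all the periodic fields, so training gives $\hat g=0$ and $E=\frac\epsilon2E^*$. Direct computation gives
$$
\langle E^*,G_hf\rangle=(1+h^2)\iint\psi_t(x)\,\varrho\, e^{-(1-\varrho^2)/2}\sin(\varrho x)\,\sin\!\big(\pi e^{(1-h^2)t/2}\big)\,dx\,dt .
$$
Since $e^{1/2}<2$, this is negative for $h<1$, zero for $h=1$, and positive for $h>1$.

By (3.1), the bias is $\frac\epsilon2\langle E^*,G_hf\rangle+O(\epsilon^2)$. The same expansion holds at $h=0$, where the sampler is the ODE $dY/dr=\frac\epsilon4E_t^*(Y)$. The bias is therefore $O(\epsilon^2)$ at $h=1$ and of exact order $\epsilon$ at every other $h\ge0$.

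## 5. Summary and outlook

The first-order sampling error, as a function of the diffusion coefficient, is an arbitrary element of a Hardy-space ball whose squared radius is the excess training loss. This description needs no convexity, covers low-dimensional data, and gives a tuning method with the optimal exponential rate. It also identifies a sense in which training favors the reverse-time SDE.

The results concern continuous time and constant $h$, and the ODE enters only as a boundary value. The expansion (3.1) is informative when $\kappa_h\|E\|^2$ is small. Beyond that range we need bounded errors. Theorem 3.7 ignores Monte Carlo error, which the interpolation formula can amplify by $\sum_j|\lambda_j|$. Theorem 3.8 concerns exact minimizers of the population loss. It would be useful to know how fast the $c_k$ decay for networks used in practice, and how much of the structure survives time discretization.

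## Appendix A. Preliminary results and proof of Proposition 3.2

### A.1. The exact process

Put $V_t(x)=\frac12(x+s_t(x))$ and $\mathcal L_tu=p_t^{-1}\nabla\cdot(p_t\nabla u)$. Then $\partial_tp_t=\nabla\cdot(V_tp_t)$, and the generator of (2.1) is $V_t\cdot\nabla+\frac{h^2}{2}\mathcal L_t$. Thus $p_{T-r}$ solves the Fokker–Planck equation of (2.1). Tweedie's formula gives $p_t(|s_t|^2)\le d/(1-e^{-t})$, so
$$
\int_0^Tp_t(|x|+|s_t|)\,dt<\infty. \tag{A.1}
$$

The superposition principle [21, Thm. 2.5] states that a weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against that solution, is the marginal flow of a solution of the martingale problem. So (2.1) has a solution with $Y_t\sim p_t$ that is continuous down to $t=0$. Its drift is smooth for $t>0$, so it is pathwise unique and Markov. The laws for different $T$ are consistent and define $(Y_t)_{t\ge0}$.

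**Lemma A.1.** *Let $f$ be bounded and measurable, and $u=f^h$. Then $u$ has a bounded smooth version on $t>0$, with*
$$
\partial_tu=V_t\cdot\nabla u+\tfrac{h^2}{2}\mathcal L_tu. \tag{A.2}
$$
*Moreover $\mathrm{Var}_{p_t}(u_t)\to0$ as $t\to\infty$, and*
$$
f(Y_0)=p_0(f)+h\int\nabla u_t(Y_t)\cdot dW, \tag{A.3}
$$
*where the integral is over all noise levels. In particular, $\|G_hf\|^2=\kappa_h\mathrm{Var}_{p_0}(f)$.*

*Proof.* Define $u_t(x)$ using the solution started at $(t,x)$, assigning the value $0$ to paths that explode or have no limit. By the strong Markov property, on each compact cylinder in $\{t>0\}$ the function $u$ is the expectation of its bounded exit values. Interior parabolic regularity gives smoothness and (A.2).

The martingale $u_t(Y_t)$ converges to $f(Y_0)$ as $t\downarrow0$, because $Y_0=\lim Y_t$. Itô's formula gives (A.3) on $(0,T)$, with $u_T(Y_T)$ in place of $p_0(f)$. Therefore
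$$
h^2\int_0^Tp_t(|\nabla u_t|^2)\,dt=\mathrm{Var}_{p_0}(f)-\mathrm{Var}_{p_T}(u_T).
$$
So the variance is nonincreasing, and $p_t(|\nabla u_t|^2)\to0$ along a sequence $t\to\infty$.

On a ball $D$, the densities $p_t$, $t\ge1$, are uniformly bounded above and away from zero. The Poincaré inequality on $D$ gives
$$
\mathrm{Var}_{p_t}(u_t)\le C_D\,p_t(|\nabla u_t|^2)+4\|f\|_\infty^2\,p_t(D^c).
$$
The family $(p_t)$ is tight, so the variance tends to zero. Letting $T\to\infty$ proves (A.3). ∎

### A.2. The perturbed process

Along the exact process, put
$$
M=\sqrt{\kappa_h}\int E_t(Y_t)\cdot dW,\qquad A=\kappa_h\int_0^\infty|E_t(Y_t)|^2dt,\qquad Z=e^{M-A/2}.
$$
Then $\mathbb EM^2=\mathbb EA=\kappa_h\|E\|^2$ and $\mathbb EZ\le1$. Write $Z^J$ for the same exponential with the integrals restricted to an interval $J$ of noise levels.

We run the perturbed equation, in the weak sense, until the path or the integral of $|E|^2$ along it blows up. Runs that break down in this way, or have no limit at $t=0$, return a fixed point. By Girsanov's theorem and localization, the law of the remaining runs started from $p_T$ has density $Z^{(0,T)}$ with respect to the exact process.

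As $T\to\infty$, we have $Z^{(T,T')}\to1$ in probability, uniformly in $T'\in(T,\infty]$. These variables are nonnegative with mean at most one, so the convergence holds in $L^1$. A run started at $T'$ therefore reaches level $T$ with a law within $o(1)$ of $p_T$ in total variation. The standard Gaussian is also within $o(1)$ of $p_T$. This proves the assertions about $\tilde q_h$ in Section 2.

Since $\mathbb E|Z-Z^{(0,T)}|\le\mathbb E|Z^{(T,\infty)}-1|\to0$, we obtain
$$
\tilde q_h=\bar Zp_0+\mu,\qquad \bar Z=\mathbb E[Z\mid Y_0=\cdot\,],\qquad \mu\ge0,\qquad \|\mu\|_1=1-\mathbb EZ. \tag{A.4}
$$
The proofs use only (A.4), so the output assigned to broken runs is immaterial.

### A.3. Proof of Proposition 3.2

Lemma A.1 shows that $G_h$ is bounded. By (A.3) and Itô's isometry, $\mathbb E[f(Y_0)M]=\langle G_hf,E\rangle$. Hence $v_h=\mathbb E[M\mid Y_0=\cdot\,]$.

Let $\varphi(y)=y-1-\log y\ge0$. Then
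$$
Z-1-M=\varphi(Z)-\tfrac12A,\qquad \mathbb E\varphi(Z)+(1-\mathbb EZ)=\tfrac12\mathbb EA. \tag{A.5}
$$
So $\mathbb E|Z-1-M|+(1-\mathbb EZ)\le\mathbb EA$. With (A.4), this proves (3.1).

Now use the error $\epsilon E$, so that $Z=\exp(\epsilon M-\epsilon^2A/2)$. Almost surely $\varphi(Z)/\epsilon^2\to M^2/2$. By (A.5) and the lemmas of Fatou and Scheffé, this convergence holds in $L^1$, and $1-\mathbb EZ=o(\epsilon^2)$.

Let $y\ge\bar Z$ be the density of the absolutely continuous part of $\tilde q_h$. By the preceding bound, both $(y-1)/\epsilon$ and $(\bar Z-1)/\epsilon$ tend to $v_h$ in $L^1(p_0)$. Also
$$
p_0(\varphi(y))\le\mathrm{KL}(p_0\|\tilde q_h)\le-p_0(\log\bar Z)=p_0(\varphi(\bar Z))+o(\epsilon^2).
$$
Divide by $\epsilon^2$. On the left, Fatou's lemma gives a lower limit of at least $\frac12\|v_h\|^2$. On the right, Jensen's inequality $\varphi(\bar Z)\le\mathbb E[\varphi(Z)\mid Y_0]$ gives uniform integrability, so the limit is $\frac12\|v_h\|^2$. ∎

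## Appendix B. Proof of Theorem 3.3 and Corollary 3.4

**Proof of Theorem 3.3.** By density, it suffices to prove (i) for bounded continuous $f,f'$ of mean zero. Let $u=f^h$ and $w=(f')^{h'}$. From (A.2) and $\partial_tp=\nabla\cdot(Vp)$,
$$
\partial_t(uwp)=\nabla\cdot\Big[p\Big(Vuw+\tfrac{h^2}2w\nabla u+\tfrac{h'^2}2u\nabla w\Big)\Big]-\tfrac{h^2+h'^2}{2}\,p\,\nabla u\cdot\nabla w .
$$
The field in brackets is integrable on $[\delta,T]\times\mathbb R^d$, by (A.1) and Lemma A.1. Integrate against a cutoff $\chi(x/R)$ and let $R\to\infty$. The divergence term vanishes, leaving
$$
\frac{h^2+h'^2}{2}\int_\delta^Tp_t(\nabla u_t\cdot\nabla w_t)\,dt=p_\delta(u_\delta w_\delta)-p_T(u_Tw_T).
$$
As $T\to\infty$, the last term tends to zero by Lemma A.1. As $\delta\to0$,
$$
\|u_\delta-f\|_{L^2(p_\delta)}\le\|f(Y_0)-f(Y_\delta)\|_{L^2}\to0,
$$
and likewise for $w$. So $p_\delta(u_\delta w_\delta)\to\langle f,f'\rangle$. Hence
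$$
\langle G_hf,G_{h'}f'\rangle=\frac{(1+h^2)(1+h'^2)}{2(h^2+h'^2)}\langle f,f'\rangle=\frac{\langle f,f'\rangle}{1-zz'} .
$$

For (ii) we use the standard "lurking isometry" argument [15]. In $\ell^2(\mathcal H)$, the sequences $(z^kf)_{k\ge0}$, with $-1<z<1$ and $f\in\mathcal H$, have exactly the inner products (3.2). Their span is dense, because a power series that vanishes on $(-1,1)$ is zero. So $(z^kf)_k\mapsto G_hf$ extends to a linear isometry $U:\ell^2(\mathcal H)\to\mathcal K$.

Let $U_k$ be the restriction of $U$ to the $k$th coordinate. Then $G_h=\sum_kz^kU_k$ and $(c_k)=U^*E$, which proves (ii). For (iii), take $E=U((c_k))$ and use $U^*U=\mathrm{Id}$. ∎

**Proof of Corollary 3.4.** Fix a unit vector $f\in\mathcal H$.

(a) For infinite support, $\mathcal H$ is a separable infinite-dimensional Hilbert space, and all such spaces are isometric. The substitution $h\mapsto1/h$ replaces $c_k$ by $(-1)^kc_k$.

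(b) Given the target function $F$, approximate $\sqrt{2F}$ uniformly by a polynomial $P(z)$, and realize $v=Pf$ by Theorem 3.3(iii). Then approximate the error in $\mathcal K$ by smooth compactly supported fields.

(c) A nonzero scalar component of $v$ lies in $H^2$, so its zeros satisfy the Blaschke condition $\sum_j(1-|z_j|)<\infty$ [16, Ch. 2]. Conversely, real points satisfying this condition are the zeros of a Blaschke product with real coefficients, which we multiply by $f$. Finally, $1-|z|$ is comparable to $\min(h^2,h^{-2})$.

(d) The Cauchy–Schwarz inequality gives
$$
\|v_h-c_0\|\le\frac{|z|}{\sqrt{1-z^2}}\Big(\sum_{k\ge1}\|c_k\|^2\Big)^{1/2},\qquad \frac{|z|}{\sqrt{1-z^2}}=\frac{|h-h^{-1}|}{2}. \tag{B.1}
$$
The sum is at most $2\Gamma$, which proves (3.4). For the converse, take $c_0=\sqrt{2L(1)}f$ and $c_k=a_kf$ for $k\ge1$, where $\sum_{k\ge1}a_k^2=2\Gamma$. On this sphere, $\sum_{k\ge1}a_kz^k$ takes every value permitted by (B.1). ∎

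**The ODE as a boundary value.** Let $E$ be smooth and compactly supported in $(0,T)\times\mathbb R^d$, and put $D_t=-p_t^{-1}\nabla\cdot(p_tE_t)$. For bounded continuous $f$, integration by parts gives
$$
p_0(v_hf)=\frac{1+h^2}{2}\int_0^T\mathbb E[D_t(Y_t)f(Y_0)]\,dt .
$$
At $h=0$ the right side is the first-order ODE error of [1]. Couple all $h\in[0,1]$ through the same $Y_T$ and $W$. As $h\to0$, the paths converge uniformly on each $[\delta,T]$. By (A.1), $\mathbb E|Y_\delta-Y_0|\to0$ as $\delta\to0$, uniformly in $h$. So the right side is continuous at $h=0$.

## Appendix C. Proof of Theorem 3.5

First let $E$ be smooth and compactly supported in $(0,T)\times\mathbb R^d$. Fix $f\in C_c^\infty(\mathbb R^d;\mathbb C)$, a number $\delta\in(0,T)$, and an open ball $D$ containing the support of $f$. For $|z|<1$ put $a=(1-z)/(1+z)$, so that $\operatorname{Re}a>0$. On $(\delta,T)\times D$ consider
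$$
\partial_tu=V_t\cdot\nabla u+\tfrac a2\mathcal L_tu+\tfrac{1+a}2E_t\cdot\nabla u,\qquad u_\delta=f,\qquad u|_{\partial D}=0 .
$$

The coefficients are bounded and the principal part is $\frac a2\Delta$. By Lions' theorem [22, Ch. 3], the operator sending $u$ to its residual and initial value is an isomorphism from $L^2(H_0^1)\cap H^1(H^{-1})$ onto $L^2(H^{-1})\times L^2$. This operator is affine in $a$, so the solution is holomorphic in $z$.

In the energy identity, the transport term cancels against $\partial_tp_t$. Thus
$$
\begin{aligned}
\frac{d}{dt}\int_D|u|^2p_t
&=-\operatorname{Re}a\int_D|\nabla u|^2p_t+\operatorname{Re}\Big[(1+a)\int_D\bar u\,E_t\cdot\nabla u\;p_t\Big]\\
&\le\frac{|1+a|^2}{4\operatorname{Re}a}\,\|E_t\|_\infty^2\int_D|u|^2p_t .
\end{aligned}
$$
The prefactor equals $1/(1-|z|^2)$. By Grönwall's inequality, the holomorphic function $\Phi(z)=\int_Du_Tp_T$ satisfies
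$$
|\Phi(z)|\le\|f\|_{L^2(p_\delta)}\exp\Big(\frac{S^2}{2(1-|z|^2)}\Big). \tag{C.1}
$$

For real $z$, $\Phi(z)$ is the expectation of $f$ at level $\delta$ for the perturbed process with $h^2=a$, killed on leaving $D$. Let $D\uparrow\mathbb R^d$ and then $\delta\downarrow0$. These expectations converge to $\tilde q_h(f)$, since $\mathbb EZ=1$ by Novikov's criterion. By Vitali's theorem, $z\mapsto\tilde q_h(f)$ extends holomorphically to the disc and obeys (C.1) with $\delta=0$.

For general $E$, cut off and mollify in $(t,x)$. This gives smooth compactly supported $E^n\to E$ in $\mathcal K$ and, by Young's inequality, does not increase $S$. The exponentials $Z^n$ converge to $Z$ in probability. All have mean one by Novikov's criterion, so they converge in $L^1$. Vitali's theorem applies again.

The extension is linear in $f$ by the identity theorem, and bounded in $L^2(p_0)$ by (C.1). It therefore has the form $p_0(f\rho(z))$, where $\rho(z)$ satisfies the stated bound. The map $\rho$ is locally bounded and weakly holomorphic, hence holomorphic. ∎

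## Appendix D. Proof of Theorems 3.6 and 3.7

**Proof of Theorem 3.6.** (a) Regard $v$ as an element of $H^2(\mathcal H)$, of norm at most $\|E\|$. Let $\hat v$ be its orthogonal projection onto the functions $\sum_jf_j/(1-z_jz)$ with $f_j\in\mathcal H$. By the reproducing property, $v-\hat v$ vanishes at each $z_j$.

The function $\hat v$ is a polynomial of degree less than $n$ divided by $\prod_i(1-z_iz)$. Lagrange interpolation therefore gives $\hat v=\sum_j\lambda_jv(z_j)$. Since $|\mathcal B|=1$ on the unit circle, $v-\hat v=\mathcal Bw$ with $\|w\|_{H^2}\le\|v\|_{H^2}$. Hence
$$
\|v(z)-\hat v(z)\|\le\frac{|\mathcal B(z)|}{\sqrt{1-z^2}}\,\|v\|_{H^2}. \tag{D.1}
$$

For optimality, fix a unit vector $f$. The two functions
$$
\zeta\longmapsto\pm\,\mathcal B(\zeta)\frac{\sqrt{1-z^2}}{1-z\zeta}f
$$
have norm one, so they arise from errors of norm one. They both vanish at the nodes, and their values at $z$ are $2\sqrt{\kappa_h}|\mathcal B(z)|$ apart.

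(b) If $z_1=0$, constants are reproduced exactly, so $\sum_j\lambda_j=1$. Apply (3.1) at $h$ and at each $h_j$, and use (a).

(c) Choose $r<1$ with $\theta=\max_I|z|/r<1$. By Theorem 3.5, the function $\zeta\mapsto\rho(r\zeta)$ has Hardy norm at most $\exp(S^2/(2-2r^2))$. The proof of (D.1) works for any Hilbert space of values. Apply it with nodes $z_j/r$ at the point $z/r$, and let $\lambda_j'$ be the resulting weights. Each Blaschke factor has modulus at most $2\theta/(1+\theta^2)<1$, which gives the claim. ∎

**Proof of Theorem 3.7.** Zolotarev's theorem states that the minimum defining $\beta_n$ is attained at $n$ distinct points of $I$. It also identifies $\beta_n^2$ with the Zolotarev number of the intervals $\pm[h_-^2,h_+^2]$. That number is at most $4\exp(-\pi^2n/\log(4h_+^2/h_-^2))$ [17, §3], which is the upper bound in (3.5).

For the lower bound in (3.5), put $x=\log h$. Each factor of the product is $|\tanh(x-x_j)|$, and $\int_{\mathbb R}-\log|\tanh x|\,dx=\pi^2/4$. So the average of $-\log|\mathcal B|$ over $x\in[\log h_-,\log h_+]$ is at most $\pi^2n/(4\log(h_+/h_-))$.

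With Zolotarev's nodes, (D.1) gives $\|v(z)-\hat v(z)\|\le\sqrt\kappa\,\beta_n$ on $I$. Both $v$ and $\hat v$ have Hardy norm at most one, so their values on $I$ have norm at most $\sqrt\kappa$. Thus $|L-\frac12\|\hat v\|^2|\le\kappa\beta_n$ on $I$, and minimizing $\|\hat v\|$ has regret at most $2\kappa\beta_n$.

Conversely, take any procedure and answer every run with $f/2$, where $f$ is a unit vector. Let $\mathcal B$ now be the Blaschke product with zeros at the $n$ queried points and at the returned point $\hat h$, counted with multiplicity. Both functions $v=\frac12(1\pm\mathcal B)f$ have Hardy norm at most one and agree with all the answers. By Theorem 3.3(iii) they arise from errors with $\|E\|\le1$, and both have $L(\hat h)=\frac18$.

At some point of $I$ we have $|\mathcal B|\ge\beta_{n+1}$. For one choice of sign, $L\le\frac18(1-\beta_{n+1})^2$ at that point. The regret is then at least $\beta_{n+1}/8$. ∎

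## Appendix E. Proof of Theorem 3.8

Let $s^\eta$ be the score for the data $(1+\eta f)p_0$, and put $u=f^1$. The process with $h=1$ is the time reversal of $X$, so $u_t(x)=\mathbb E[f(X_0)\mid X_t=x]$. The noised density of the reweighted data is therefore $(1+\eta u_t)p_t\ge p_t/2$. Consequently,
$$
s^\eta-s=\sum_{k\ge1}\eta^k(-u)^{k-1}\nabla u,\qquad \|\hat s-s^\eta\|^2\le2\mathcal R_\eta(\hat s)\quad\text{for every }\hat s. \tag{E.1}
$$
Here $|u|\le1$, and $\nabla u=G_1f=U_0f$ has norm at most one. The next lemma expresses this sensitivity through a few reweighted scores.

**Lemma E.1.** *For odd $N$ there are $\eta_0,\dots,\eta_N\in[-\frac12,\frac12]$ and weights $w_j$ with $\sum_jw_j=0$ and $\sum_j|w_j|=2N$, such that*
$$
\Big\|U_0f-\sum_jw_j(s^{\eta_j}-s)\Big\|\le2N2^{-N}.
$$

*Proof.* Take $\eta_j=\frac12\cos(j\pi/N)$. Let $w_j$ be the weights for which $P'(0)=\sum_jw_jP(\eta_j)$ for all polynomials of degree at most $N$. Then $\sum_jw_j=0$.

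The polynomial $\omega(\eta)=\prod_j(\eta-\eta_j)$ is even and $\omega(0)\ne0$. Differentiating the Lagrange basis gives $w_j=-\omega(0)/(\eta_j^2\omega'(\eta_j))$, so the signs alternate. Apply the formula to the Chebyshev polynomial $P(\eta)=T_N(2\eta)$, for which $P(\eta_j)=(-1)^j$. This gives $\sum_j|w_j|=2|T_N'(0)|=2N$.

Finally, the terms of the series (E.1) with $k>N$ have total norm at most $2^{-N}$. ∎

In both schemes, comparing $\hat g$ with the assumed approximant for $\eta=0$ gives $\|E\|\le\epsilon$. In scheme (B) we use the approximant of size $m$. By (3.1) and (B.1), it remains to prove
$$
|\langle c_0,f\rangle|=|\langle E,U_0f\rangle|\le C\epsilon^\nu\log(1/\epsilon).
$$

**Case (A).** The same comparison gives $\Omega(\hat g)\le\epsilon^2$. Let $g_\eta$ be the assumed approximant, and put
$$
D=g_\eta-\hat g=(b+g_\eta-s^\eta)+(s^\eta-s)-E\in\mathcal K .
$$
Compare $\hat g$ with $\hat g\pm\theta D$, use convexity of $\Omega$, and let $\theta\downarrow0$. This gives $\pm2\langle E,D\rangle\ge-\Omega(\hat g\pm D)$. Now $\Omega(\hat g+D)\le\epsilon^2$, and
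$$
\Omega(\hat g-D)=\Omega(2\hat g-g_\eta)\le\tfrac12\Omega(4\hat g)+\tfrac12\Omega(2g_\eta)\le10\epsilon^2 .
$$
So $|\langle E,D\rangle|\le5\epsilon^2$. By (E.1),
$$
|\langle E,s^\eta-s\rangle|\le(5+\sqrt2+1)\epsilon^2\le8\epsilon^2 .
$$
Apply Lemma E.1 with the least odd $N\ge\log_2(1/\epsilon)$. It gives $|\langle E,U_0f\rangle|\le18N\epsilon^2$.

**Case (B).** Put $\mu=C_0m^{-1-\alpha}$. For $D\in\mathcal F_l\cap\mathcal K$ and real $\theta$, optimality gives $\|E+\theta D\|^2+\mu l\ge\|E\|^2$. Minimizing over $\theta$ yields
$$
|\langle E,D\rangle|\le\sqrt{\mu l}\,\|D\| .
$$
Let $k=\lceil m^{1/(1+\alpha)}\rceil$, and let $N$ be the least positive odd integer with $2^{-N}\le k^{-\alpha/2}$. Take the assumed approximants $g_j\in\mathcal F_k$ for the nodes $\eta_j$, and put $D=\sum_jw_jg_j\in\mathcal F_{(N+1)k}$. Since $\sum_jw_j=0$, Lemma E.1 and (E.1) give
$$
\|D-U_0f\|\le\delta:=2N\big(\sqrt{2C_0}+1\big)k^{-\alpha/2}.
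$$
Here $N=O(\log2k)$, so $\delta$ is bounded in terms of $C_0$ and $\alpha$. Therefore
$$
|\langle E,U_0f\rangle|\le\sqrt{\mu(N+1)k}\,(1+\delta)+\epsilon\delta\le C\,m^{-\frac{\alpha(2+\alpha)}{2(1+\alpha)}}\log(2m).
$$
Since $\epsilon^2=2C_0m^{-\alpha}$, this is the required bound. ∎
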